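\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.3cm,a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Prox}{\mathrm{Prox}}

\begin{document}

\title[Exact rates for inertia and over-relaxation]{Exact worst-case rates for inertia and over-relaxation in the proximal point algorithm on Hadamard manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which curvature-free guarantees the relaxed-inertial proximal point algorithm has for convex functions on Hadamard manifolds. With constant inertia $\alpha\in(0,1)$, the worst-case error after $k$ steps is of exact order $k^{-\sqrt{1-\alpha^2}}$. With constant over-relaxation $\rho\in(1,2)$, it is of exact order $k^{-\sqrt{\rho(2-\rho)}}$. So any amount of extrapolation destroys the rate $O(1/k)$ of the plain method. Each rate is attained by a single Lipschitz convex function on a smooth Hadamard surface, where the iterates escape to infinity although minimizers exist. For nondecreasing inertia parameters $\alpha_k\in(0,1)$, the method is minimizing on all Hadamard manifolds if and only if $\sum_k\sqrt{1-\alpha_k}/k=\infty$, and the same criterion governs over-relaxation. In particular, Nesterov's parameters can fail to minimize at all.
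\end{abstract}
\maketitle

\section{Introduction}

\subsection{Background and motivation}

Let $h$ be a convex function with a minimizer on a Hadamard manifold $X$. The proximal point algorithm $x_{k+1}:=\Prox_{\beta h}(x_k)$ converges to a minimizer \cite{FO}, and $h(x_k)-\min h=O(1/k)$ with a constant that does not involve the curvature of $X$ \cite{Bac,BFM}.

In Hilbert spaces, two kinds of extrapolation are commonly added to this method. The iterates still converge weakly under any constant inertia $\alpha\in[0,1)$ \cite{Alv}, or under any constant relaxation $\rho\in(0,2)$ \cite{EB}. Inertia parameters of Nesterov type, such as $\alpha_k=(k+1)/(k+4)$, improve the rate to $O(1/k^2)$ \cite{ACPR,Gul}.

Following \cite{GLM,KCK}, Despr\'es and Pischke \cite{DP} recently combined both devices on Hadamard manifolds by prolonging geodesics. They treat strongly quasiconvex equilibrium problems, and a main feature of the rates they state is that these are independent of the manifold. Their method also makes sense for a plain convex function. There it has to compete with the curvature-free rate $O(1/k)$, which raises the following question: \emph{what is the best rate that the relaxed-inertial method achieves for all convex functions on all Hadamard manifolds?}

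\subsection{The contributions of the present paper and related work}

Write $z_k$ for the point produced by the $k$-th proximal step. For constant parameters, Theorems \ref{thm:upper} and \ref{thm:lower} show that the worst case is
\[
h(z_k)-\min h\asymp k^{-\theta},\qquad
\theta=\begin{cases}\sqrt{1-\alpha^2}&\text{if }0\le\alpha<1\text{ and }0<\rho\le1,\\[2pt] \sqrt{\rho(2-\rho)}&\text{if }\alpha=0\text{ and }1\le\rho<2.\end{cases}
\]
The distance to a minimizer can grow like $k^{(1-\theta)/2}$, and no faster. When $\alpha>0$ and $\rho>1$ together, we prove bounds on the exponent but do not determine it. These bounds suffice to show that, among all $\alpha\in[0,1)$ and $\rho\in(0,2)$, the rate $O(1/k)$ holds on all Hadamard manifolds exactly when $\alpha=0$ and $\rho\le1$.

We then let either $\alpha_k$ or $\rho_k-1$ be a nondecreasing sequence $\sigma_k\in(0,1)$. Theorem \ref{thm:criterion} shows that $h(z_k)\to\min h$ holds for all data if and only if
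\[
\sum_{k\ge1}\frac{\sqrt{1-\sigma_k}}{k}=\infty .
\]
For instance, $\sigma_k=1-\log^{-p}(k+3)$ with $p>0$ is admissible exactly when $p\le2$, and Nesterov's parameters are not admissible.

The reason is that a prolonged geodesic, seen from the next iterate, can appear bent through a large angle. In the worst case, extrapolation therefore acts like an error of the same length. Our upper bounds use only this length. For the lower bounds, we design a planar spiral with the most harmful errors and then build a surface on which it is an exact orbit.

It is known that a constant relative error can make the proximal point algorithm diverge in Euclidean space \cite{GIS,SS}; see \cite{LSV} for inexact steps on Hadamard manifolds and \cite{VG} for worst-case bounds for gradient descent with relative errors. In the present paper every step is exact. Proximal reflections on Hadamard manifolds can be expansive \cite{BPS}. Negative curvature obstructs acceleration for first-order oracles \cite{CB1,HM}, while accelerated proximal schemes exist with constants depending on a lower curvature bound \cite{MP}. The idea of building hard functions as maxima of distance functions comes from the oracle lower bounds in \cite{CB2}; see also \cite{Cri}. To our knowledge, neither a loss in the exponent of the proximal point algorithm through geodesic extrapolation, nor the failure of geodesic momentum to minimize, has been established before.

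\subsection{Outline of the present paper}

Section \ref{sec:prelim} collects standard facts and Section \ref{sec:method} fixes the method. The upper bounds are proved in Section \ref{sec:upper}, and the surfaces which match them are constructed in Section \ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Hadamard manifolds}

A Hadamard manifold $X$ is a complete, simply connected, smooth Riemannian manifold of nonpositive sectional curvature; see \cite{BH,Sak} for the following facts. Its geodesics are minimizing, the function $d^2$ is convex on $X\times X$, and
\begin{equation}\label{eq:log}
\norm{\exp_z^{-1}x-\exp_z^{-1}y}\le d(x,y)\qquad(x,y,z\in X).
\end{equation}
The distance to a closed convex set is convex and $1$-Lipschitz.

On a Hadamard surface, the geodesics perpendicular to a given geodesic line foliate the surface, and each geodesic line bounds two closed convex half-planes. Let $H$ be such a half-plane. If a geodesic from $z\notin H$ meets $\partial H$ orthogonally, then it realizes $d(z,H)$, and the gradient of $d(\cdot,H)$ at $z$ is minus its initial unit tangent. At $z\in\partial H$, the outer unit normal is a subgradient of $d(\cdot,H)$.

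\subsection{Convex functions}

For a convex $h:X\to\R$, a vector $g\in T_zX$ belongs to $\partial h(z)$ if $h(x)\ge h(z)+\ip{g}{\exp_z^{-1}x}$ for all $x$. This set is never empty. The function $h+d^2(\cdot,y)/(2\beta)$ has a unique minimizer $\Prox_{\beta h}(y)$, and (cf.\ \cite{FO})
\begin{equation}\label{eq:opt}
z=\Prox_h(y)\iff \exp_z^{-1}y\in\partial h(z).
\end{equation}
If $x^*$ minimizes $h$ and $z=\Prox_h(y)$, then \eqref{eq:log} and \eqref{eq:opt} give
\begin{equation}\label{eq:three}
2(h(z)-\min h)+d^2(y,z)+d^2(z,x^*)\le d^2(y,x^*).
\end{equation}

We write $a\lesssim b$ for $a\le Cb$ with a constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

\section{The relaxed-inertial proximal point algorithm}\label{sec:method}

Let $h:X\to\R$ be convex with a minimizer $x^*$, and let $\beta>0$. For the bifunction $f(x,y)=h(y)-h(x)$, the method of \cite{DP} with step size $\beta$ starts from arbitrary $x_{-1},x_0\in X$ and reads
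\[
\begin{cases}
y_k:=\exp_{x_k}(-\alpha_k\exp^{-1}_{x_k}x_{k-1}),\\
z_k:=\Prox_{\beta h}(y_k),\\
x_{k+1}:=\exp_{z_k}((1-\rho_k)\exp^{-1}_{z_k}y_k),
\end{cases}\tag{RIPPA}\label{RIPPA}
\]
where $\alpha_k\in[0,1)$ and $\rho_k\in(0,2)$. We put $R:=\max\{d(x_{-1},x^*),d(x_0,x^*)\}$. In all proofs we replace $h$ by $\beta(h-\min h)$, so that $\beta=1$ and $\min h=0$.

Given a sequence $\{\sigma_k\}_k\subseteq(0,1)$, we single out two parameter choices:
\begin{itemize}
\item[(I)] $\alpha_k=\sigma_k$, and $\rho_k=\rho\in(0,2)$ is constant;
\item[(R)] $\alpha_k=0$ and $\rho_k=1+\sigma_k$.
\end{itemize}
Under-relaxation can be removed by passing to a Moreau envelope, as in linear spaces.

\begin{lemma}\label{lem:under}
Let $\rho_k=\rho\in(0,1)$ and $e(x):=\min_z\{h(z)+d^2(x,z)/(2(1-\rho))\}$. Then $e$ is convex with the same minimum and minimizers as $h$, and
\[
x_{k+1}=\Prox_{\rho e}(y_k),\qquad h(z_k)\le e(x_{k+1}),\qquad d(z_k,x^*)\le d(x_{k+1},x^*).
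\]
\end{lemma}
\begin{proof}
Convexity follows from the joint convexity of $d^2$, and the claim about minimizers is clear. For fixed $z$, the minimum over $x$ of $d^2(x,z)/(2(1-\rho))+d^2(x,y_k)/(2\rho)$ is $d^2(y_k,z)/2$. It is attained at the fraction $\rho$ of the way from $y_k$ to $z$. Hence $(x_{k+1},z_k)$ minimizes $h(z)+d^2(x,z)/(2(1-\rho))+d^2(x,y_k)/(2\rho)$. This gives the first two claims and $z_k=\Prox_{(1-\rho)h}(x_{k+1})$. The third follows from \eqref{eq:three}.
\end{proof}

\begin{remark}\label{rem:reverse}
The analysis in \cite{DP} uses an inequality, quoted there as Lemma 2.2, according to which $z=\exp_x(-t\exp_x^{-1}y)$ satisfies
\[
d^2(z,w)\le(1+t)d^2(x,w)-t\,d^2(y,w)+t(1+t)d^2(x,y)\qquad(t\in[0,1]).
\]
Since $x$ lies between $y$ and $z$, the CN-inequality gives the opposite estimate, and does so strictly for nondegenerate hyperbolic triangles. So the displayed inequality is false in general, and we do not use it. Our examples are not strongly quasiconvex and thus do not decide the convergence theorems of \cite{DP}.
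\end{remark}

\section{Quantitative convergence theorems}\label{sec:upper}

\subsection{Basic lemmas}

In view of Lemma \ref{lem:under}, we assume here that $\rho_k\ge1$. Consider the vectors
\[
g_k:=\exp^{-1}_{z_k}y_k,\qquad v_k:=-\exp^{-1}_{z_k}z_{k-1},\qquad q_k:=-\exp^{-1}_{z_k}x^*
\]
in $T_{z_k}X$, and put $h_k:=h(z_k)$ and $r_k:=\norm{q_k}$. By \eqref{eq:three} and the triangle inequality, all quantities $\sqrt{h_k},r_k,\norm{g_k},\norm{v_k}$ with $k\le1$ are at most a universal multiple of $R$.

\begin{lemma}\label{lem:basic}
Let $s_k:=\rho_k-1\geq0$. For $k\ge2$,
\begin{gather}
h_k\le\ip{g_k}{q_k},\qquad h_k-h_{k-1}\le\ip{g_k}{v_k},\qquad r_k^2-r_{k-1}^2\le2\ip{v_k}{q_k},\label{eq:basic}\\
\norm{g_k+v_k}\le\alpha_k\norm{v_{k-1}}+(1+\alpha_k)s_{k-1}\norm{g_{k-1}}+\alpha_ks_{k-2}\norm{g_{k-2}}.\label{eq:error}
\end{gather}
\end{lemma}
\begin{proof}
The first two inequalities hold for all $k\geq1$, as $g_k\in\partial h(z_k)$. The third follows from $\norm{q_k-v_k}\le r_{k-1}$, an instance of \eqref{eq:log}. Again by \eqref{eq:log},
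\[
\norm{g_k+v_k}\le d(y_k,z_{k-1})\le\alpha_kd(x_k,x_{k-1})+s_{k-1}\norm{g_{k-1}}.
\]
Finally, the path through $z_{k-1}$ and $z_{k-2}$ gives
\begin{equation}\label{eq:dx}
d(x_k,x_{k-1})\le s_{k-1}\norm{g_{k-1}}+\norm{v_{k-1}}+s_{k-2}\norm{g_{k-2}}.\qedhere
\end{equation}
\end{proof}

For constant parameters $\alpha_k=\alpha$ and $\rho_k=\rho$, we put $\xi:=(1+2\alpha)\max\{\rho-1,0\}$ and assume
\begin{enumerate}
\item[(C)] $\alpha^2+\xi^2<1$.
\end{enumerate}
Then $\phi_1:=\arcsin\alpha$ and $\phi_2:=\arcsin\xi$ satisfy $\phi_1+\phi_2<\pi/2$, and we define
\begin{equation}\label{eq:theta}
\theta:=\cos(\phi_1+\phi_2),\qquad P^2:=\theta\,\frac{\cos\phi_1}{\cos\phi_2},\qquad Q^2:=\theta\,\frac{\cos\phi_2}{\cos\phi_1},
\end{equation}
with $P,Q>0$. Thus $PQ=\theta$. Note that $\theta=\sqrt{1-\alpha^2}$ if $\rho\le1$, and $\theta=\sqrt{\rho(2-\rho)}$ if $\alpha=0$ and $\rho\ge1$.

\begin{lemma}\label{lem:energy}
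Assume \textup{(C)} and $\rho\ge1$. Put $\mu:=\alpha/(1+2\alpha)$ and
\[
w_k:=(1-P^2)\norm{v_k}^2+(1-Q^2)\big(\norm{g_k}^2+\mu\norm{g_{k-1}}^2\big),\qquad W_k:=2h_k+w_k.
\]
Then $w_k\ge0$, and for $k\ge2$,
\begin{gather}
\norm{Pv_k+Qg_k}^2+2(1-\theta)\ip{g_k}{v_k}\le w_{k-1}-w_k,\label{eq:key}\\
P^2\norm{v_k}^2+Q^2\norm{g_k}^2\le W_{k-1}-W_k.\label{eq:energy}
\end{gather}
\end{lemma}
\begin{proof}
By the addition formulas,
\[
1-P^2=\frac{\sin\phi_1\sin(\phi_1+\phi_2)}{\cos\phi_2}\geq0,\qquad 1-Q^2=\frac{\sin\phi_2\sin(\phi_1+\phi_2)}{\cos\phi_1}\geq0.
\]
If $\alpha,\xi>0$, it follows that $\alpha^2/(1-P^2)+\xi^2/(1-Q^2)=1$. The Cauchy--Schwarz inequality then gives $(\alpha U+\xi V)^2\le(1-P^2)U^2+(1-Q^2)V^2$ for all real $U,V$. If $\alpha\xi=0$, this is an identity. The right-hand side of \eqref{eq:error} is $\alpha\norm{v_{k-1}}+\xi((1-\mu)\norm{g_{k-1}}+\mu\norm{g_{k-2}})$, so
\begin{align*}
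\norm{g_k+v_k}^2&\le(1-P^2)\norm{v_{k-1}}^2+(1-Q^2)\big((1-\mu)\norm{g_{k-1}}^2+\mu\norm{g_{k-2}}^2\big)\\
&=w_{k-1}-w_k+(1-P^2)\norm{v_k}^2+(1-Q^2)\norm{g_k}^2.
\end{align*}
That is, $2\ip{g_k}{v_k}+P^2\norm{v_k}^2+Q^2\norm{g_k}^2\le w_{k-1}-w_k$. This is \eqref{eq:key} since $PQ=\theta$, and it gives \eqref{eq:energy} by \eqref{eq:basic}.
\end{proof}

\subsection{Convergence for constant parameters}

\begin{theorem}\label{thm:upper}
Let $\alpha\in[0,1)$ and $\rho\in(0,2)$ satisfy \textup{(C)}, and let $\theta$ be as in \eqref{eq:theta}. There is a constant $C$, depending only on $\alpha$ and $\rho$, with the following property. On every Hadamard manifold, and for every convex $h$ with a minimizer $x^*$, the sequences generated by \eqref{RIPPA} satisfy
\[
h(z_k)-\min h\le\frac{CR^2}{\beta k^{\theta}},\qquad d(z_k,x^*)\le CR\,k^{(1-\theta)/2}\qquad(k\ge1).
\]
\end{theorem}
\begin{proof}
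By Lemma \ref{lem:under} we may assume $\rho\ge1$. If $\theta=1$, the method is the plain proximal point algorithm, and the claim follows by summing \eqref{eq:three}. So let $\theta<1$ and $k\ge2$. Add the three inequalities \eqref{eq:basic} with the weights $\theta/k$, $1$ and $P^2/(2k)$. Using $\theta=PQ$, then \eqref{eq:key}, and then Young's inequality, we get
\begin{align*}
\Big(1+\frac\theta k\Big)h_k-h_{k-1}+\frac{P^2}{2k}(r_k^2-r_{k-1}^2)
&\le\ip{g_k}{v_k}+\frac Pk\ip{Pv_k+Qg_k}{q_k}\\
&\le\frac{w_{k-1}-w_k}{2(1-\theta)}+\frac{(1-\theta)P^2}{2k^2}r_k^2.
\end{align*}
Put
\[
E_k:=h_k+\frac{w_k}{2(1-\theta)}+\frac{P^2r_k^2}{2(k+1)},\qquad m_k:=\frac{(k+1)(k-1+\theta)}{k^2}=1+\frac\theta k-\frac{1-\theta}{k^2}.
\]
Since $m_k\le1+\theta/k$, the previous inequality implies
\[
m_kE_k\le E_{k-1}+\frac{w_k}{2(1-\theta)k}.
\]
The products $\Pi_k:=m_2\cdots m_k$, with $\Pi_1:=1$, satisfy $\Pi_k\asymp k^\theta$, so $\Pi_{k-1}/k$ is bounded. Multiplying by $\Pi_{k-1}$ and summing gives $\Pi_kE_k\lesssim E_1+\sum_jw_j$. By \eqref{eq:energy}, the right-hand side is $\lesssim R^2$. Hence $E_k\lesssim R^2k^{-\theta}$, which contains both claims.
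\end{proof}

If constants may depend on a lower curvature bound, the Euclidean behaviour returns.

\begin{proposition}\label{prop:bounded}
Assume \textup{(C)}, and let the sectional curvature of $X$ be bounded below. Then $\{x_k\}_k$ converges to a minimizer, and $h(z_k)-\min h=O(1/k)$.
\end{proposition}
\begin{proof}
Again let $\rho\ge1$. If the curvature is at least $-\kappa^2$, Hessian comparison shows that $\varphi:=\sqrt{1+d^2(\cdot,x^*)}$ has Hessian at most $1+\kappa$. So for $t\in[0,1]$,
\[
\varphi(\exp_x(-t\exp_x^{-1}y))\le(1+t)\varphi(x)-t\varphi(y)+(1+\kappa)d^2(x,y).
\]
Apply this to both extrapolation steps, and use $\varphi(z_k)\le\varphi(y_k)$. This gives
\[
\varphi(x_{k+1})-\varphi(x_k)\le\alpha(\varphi(x_k)-\varphi(x_{k-1}))+(1+\kappa)\big(d^2(x_k,x_{k-1})+\norm{g_k}^2\big).
\]
The last term is summable by \eqref{eq:dx} and \eqref{eq:energy}. As in \cite{AA}, the positive parts of $\varphi(x_{k+1})-\varphi(x_k)$ are then summable, so $d(x_k,x^*)$ converges for every minimizer $x^*$. Cluster points are minimizers by Theorem \ref{thm:upper}, so $\{x_k\}_k$ converges. In particular $r_k$ is bounded, and $h_k\le r_k\norm{g_k}$ and \eqref{eq:energy} yield $W_k^2\lesssim W_{k-2}-W_k$. As $W_k$ is nonincreasing, this implies $W_k=O(1/k)$.
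\end{proof}

\subsection{Convergence for varying parameters}

\begin{lemma}\label{lem:hardy}
Let $\{\sigma_k\}_k\subseteq(0,1)$ be nondecreasing, and assume \textup{(I)} with $\rho=1$, or \textup{(R)}. With a universal constant $C$,
\[
h(z_k)-\min h\le\frac{CR^2}{\beta}\Big(\sum_{j=2}^{k+1}\frac{\sqrt{1-\sigma_j}}{j}\Big)^{-1}\qquad(k\geq1).
\]
\end{lemma}
\begin{proof}
Put $\theta_k:=\sqrt{1-\sigma_k^2}$. Let $(p_k,p_k')$ be $(\norm{v_k},\norm{g_k})$ in case (I) and $(\norm{g_k},\norm{v_k})$ in case (R). By \eqref{eq:error}, $\norm{g_k+v_k}\le\sigma_kp_{k-1}$. Squaring and using \eqref{eq:basic}, we see that $U_k:=2h_k+p_k^2$ satisfies
\[
U_k+(p_k')^2+\theta_k^2p_{k-1}^2\le U_{k-1}\qquad(k\ge2).
\]
So $U_k$ is nonincreasing, $p_k\lesssim R$, and the sequences $\{p_k'\}_{k\geq1}$ and $\{\theta_{k+1}p_k\}_{k\geq1}$ have $\ell^2$-norm $\lesssim R$. In particular $\sum_k\theta_{k+1}p_k^2/k\lesssim R^2$.

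Next, $h_k\le\norm{g_k}(r_0+\sum_{j=1}^k\norm{v_j})$. As $\theta_k$ is nonincreasing, $\theta_{k+1}h_k/k$ is at most
\[
p_k'\cdot\frac1k\Big(r_0+\sum_{j=1}^k\theta_{j+1}p_j\Big)\ \text{ in case (I)},\qquad
\theta_{k+1}p_k\cdot\frac1k\Big(r_0+\sum_{j=1}^kp_j'\Big)\ \text{ in case (R)}.
\]
Hardy's inequality $\sum_k(\frac1k\sum_{j=1}^ka_j)^2\le4\sum_ja_j^2$ shows that in both cases each of the two factors has $\ell^2$-norm $\lesssim R$. Hence $\sum_k\theta_{k+1}U_k/k\lesssim R^2$, and the claim follows since $U_k$ is nonincreasing.
\end{proof}

\section{Matching lower bounds}\label{sec:lower}

We treat (I) and (R) together. The letters $x_k,y_k,z_k,g_k$ now denote objects to be constructed; at the end they will have their previous meaning. Implied constants may depend on all the data fixed below.

\subsection{A planar spiral}

Fix $\kappa\ge1$ and a smooth integrable function $\varepsilon:[0,\infty)\to(0,\infty)$ with $|\varepsilon'|\le\varepsilon/(4\kappa)$. Then $\varepsilon(t)\to0$ and $\varepsilon(t)\gtrsim e^{-t/(4\kappa)}$. Put $\omega:=\arctan\kappa$ and $\sigma:=2/(\kappa+\kappa^{-1})$. In $\R^2=\mathbb C$, define
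\begin{gather*}
D(t):=\exp\Big(\frac t\kappa+\int_t^\infty\varepsilon\Big),\qquad\gamma(t):=e^{-\kappa t},\qquad n(t):=e^{it},\\
z(t):=\big(D(t)+t+i(\kappa D(t)+1)\big)n(t).
\end{gather*}
The iterates will follow the spiral $z$, with subgradients close to $\gamma n$. Differentiation gives
\[
z'=D(-a+ib)n,\qquad a:=\kappa-\kappa^{-1}+\varepsilon,\qquad b:=2-\kappa\varepsilon+t/D.
\]
Since $t/D=o(\varepsilon)$, we have $0<b<2$ for all $t$ beyond some $t_0$. Write the unit tangent as $T=(-\cos\phi+i\sin\phi)n$ with $\phi\in(0,\pi/2)$. Then $\cot\phi=a/b\geq a/2$, so that
\begin{equation}\label{eq:phi}
\sin\phi\to\sigma,\qquad\cos\phi\asymp a\ge\varepsilon,\qquad\sin^{-2}\phi\ge\sigma^{-2}+\varepsilon^2/4.
\end{equation}
Both $z'/z$ and $z''/z'$ tend to $\kappa^{-1}+i$.

The \emph{bearing} of a vector at a point $w$ is the counterclockwise angle from $w$ to that vector. Near $z(t)$, as $t\to\infty$,
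\begin{equation}\label{eq:bearing}
T,\ -n,\ in\quad\text{have bearings tending to}\quad\omega,\ \pi-\omega,\ \pi/2-\omega,
\end{equation}
respectively. All three therefore increase the argument. Moreover $T$ increases the modulus, and $-n$ decreases it.

We discretize by $t_{k+1}:=t_k+\tau(t_k)$, where
\[
\tau:=\frac{\rho\gamma}{|z'|\cos\phi}\ \text{ in case (I)},\qquad\tau:=\frac{\gamma\cos\phi}{|z'|}\ \text{ in case (R)}.
\]
A subscript $k$ denotes evaluation at $t_k$, and $\ell:=\tau|z'|$ is the approximate step length. In both cases $(\log\tau)'$ is bounded and $\tau\lesssim e^{-(\kappa+1/\kappa)t}/\varepsilon$. Consequently
\begin{equation}\label{eq:tau}
\tau=o(\varepsilon^2),\qquad\ell\to0,\qquad t_k\to\infty,\qquad e^{t_k}=o(k),
\end{equation}
the last because $\tau e^t\to0$. We assume that the parameters satisfy
\begin{enumerate}
\item[(S)] $\sigma_k\to\sigma$, and $\sigma_k^{-2}\le\sigma^{-2}+\varepsilon_k^2/8$ for all large $k$.
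\end{enumerate}
By \eqref{eq:phi} and \eqref{eq:tau}, this implies
\begin{equation}\label{eq:slack}
\sigma_k>\sin\phi_k\quad\text{for large }k,\qquad\tau_k=o(\sigma_k-\sin\phi_k).
\end{equation}
From now on all indices are large.

The function $F(\delta):=e^{-\kappa\delta}(\cos\delta+\kappa\sin\delta)$ has derivative $-(1+\kappa^2)e^{-\kappa\delta}\sin\delta$. On $[-\pi/2,\pi/2]$ it thus increases strictly to $F(0)=1$ and then decreases strictly. As $F(\omega)=e^{-\kappa\omega}\sqrt{1+\kappa^2}<1$, we can fix $\delta_0\in(0,\omega)$ and $F_0\in(1/2,1)$ with $e^{-\kappa\delta_0}\sqrt{1+\kappa^2}<F_0$. Put
\[
\mu_k:=\max\{F(t_{k-1}-t_k),F(t_{k+1}-t_k),F_0\}<1.
\]
We lift the argument so that $\arg z(t)-t\to\omega$. In case (I), let $\eta_k:=0$. In case (R), choose a positive nonincreasing sequence $\{\eta_k\}_k$ with
\begin{equation}\label{eq:eta}
\eta_k\le\tau_k\gamma_k,\qquad\eta_k(|z_k|+\arg z_k)\le(1-\mu_k)\gamma_kD_k.
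\end{equation}
Set $g_k:=\gamma_kn_k-i\eta_kz_k/|z_k|$. Finally, define points $A_k,Y_k$, unit vectors $u_k$ and lengths $L_k$ by
\begin{align*}
&\text{(I)}&A_{k+1}&:=z_k-(\rho-1)g_k,&Y_k&:=z_k+g_k,&L_ku_k&:=\sigma_k(A_k-A_{k-1}),\\
&\text{(R)}&A_k&:=z_k,&Y_k&:=z_{k+1}+g_{k+1},&L_ku_k&:=-\sigma_kg_k.
\end{align*}
In the plane, extrapolation leads from $A_k$ to $A_k+L_ku_k$. We want it to lead to $Y_k$ instead. The next lemma shows that a single right turn achieves this.

\begin{lemma}\label{lem:plane}
For all large $k$, the following hold.
\begin{enumerate}
\item[(i)] $|Y_k-A_k|<L_k$, and $Y_k$ lies strictly to the right of the line through $A_k$ with direction $u_k$. Hence there is a unique $e_k\in(0,L_k)$ for which $B_k:=A_k+e_ku_k$ satisfies $e_k+|Y_k-B_k|=L_k$.
\item[(ii)] $\arg A_k<\arg B_k<\arg A_{k+1}$ and $\arg Y_k<\arg A_{k+1}$, and $B_k$ lies strictly to the left of the line directed from $Y_k$ to $A_{k+1}$.
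\item[(iii)] In case \textup{(I)}, $\arg B_k<\arg Y_k$ and $|B_k|>|A_k|$, and $B_k$ lies strictly to the right of the line directed from $A_k$ to $A_{k+1}$.
\item[(iv)] In case \textup{(R)}, $|B_k|>|A_{k-1}|$, and $B_k$ lies strictly to the right of the line through $z_k$ with direction $-n_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
We drop the index $k$ where possible. By Taylor's formula, in both cases $A_{k+1}-A_k$ and $A_k-A_{k-1}$ equal $\ell(T+O(\tau))$. Also $g_k$ and $g_{k+1}$ equal $\gamma(n+O(\tau))$. In particular $|A_k|$ and $\arg A_k$ increase, by \eqref{eq:bearing}.

\textbf{Case (I).} Here $\rho\gamma=\ell\cos\phi$, so
\[
u=T+O(\tau),\qquad L=\ell(\sigma_k+O(\tau)),\qquad Y-A=\ell(T+n\cos\phi+O(\tau))=\ell(in\sin\phi+O(\tau)).
\]
Thus $|Y-A|=\ell(\sin\phi+O(\tau))<L$ by \eqref{eq:slack}. The component of $Y-A$ to the right of $u$ is $\ell(\sin\phi\cos\phi+O(\tau))>0$. This proves (i), because $e+|Y-A-eu|$ is strictly increasing in $e$. Solving for $e$ and using \eqref{eq:slack} gives
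\[
\frac e\ell=\frac{L^2-|Y-A|^2}{2\ell(L-\ip u{Y-A})}=\frac{\sigma_k^2-\sin^2\phi+O(\tau)}{2(\sigma_k-\sin^2\phi)+O(\tau)}\le\frac12+o(1).
\]
So $A_{k+1}-B=(\ell-e)T+o(\ell)$, where $\ell-e\ge\ell/3$. The vector $A_{k+1}-Y$ has direction $-n$, which is $T$ turned left through $\phi$. With \eqref{eq:bearing}, this gives (ii) and $|B|>|A|$.

If $\kappa>1$, then $\sigma<1$ and the last display gives $e=o(\ell)$, so $Y-B=\ell(in\sin\phi+o(1))$. If $\kappa=1$, then $\phi\to\pi/2$ and $Y-B=(\ell-e)T+o(\ell)$. Either way $\arg B<\arg Y$. Lastly, the $A_k$ lie on the curve $z-(\rho-1)\gamma n$, whose ratio of second to first derivative also tends to $\kappa^{-1}+i$. So the polygon through the $A_k$ turns strictly left at each vertex, which completes (iii).

\textbf{Case (R).} Here $\ell=\gamma\cos\phi$, so
\[
u=-n+O(\tau),\qquad L=\gamma(\sigma_k+O(\tau)),\qquad Y-A=\gamma(T\cos\phi+n+O(\tau)).
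\]
Thus $|Y-A|=\gamma(\sin\phi+O(\tau))<L$. The component of $Y-A$ to the right of $u$ is $\gamma(\sin\phi\cos\phi+O(\tau))>0$, which proves (i). Its component along $u$ is $-\gamma(\sin^2\phi+O(\tau))<0$. Hence $|Y-B|\ge|Y-A|$, and
\[
e\le L-|Y-A|=\gamma(\sigma_k-\sin\phi+O(\tau))=o(\ell).
\]
For the last step, note that $\sigma_k-\sin\phi\to0$ and $\cos\phi\gtrsim1$ if $\kappa>1$, while $\sigma_k-\sin\phi\le\cos^2\phi$ and $\cos\phi\to0$ if $\kappa=1$. Now (ii) and $|B|>|A_{k-1}|$ follow from \eqref{eq:bearing} as before. Finally, $-g_k$ is a positive combination of $-n$ and a vector of bearing $\pi/2$. So $u$ points strictly to the right of $-n$.
\end{proof}

\subsection{The surface}

Let $G$ be a smooth convex function with $G(r)=1$ for $r\le0$ and $G(r)=r$ for $r\ge2$. Then
\[
X_0:=\big(\R^2,\ dr^2+G(r)^2d\vartheta^2\big)
\]
is a Hadamard surface. Via $re^{i\vartheta}$, its part $\{r\ge2\}$ is the universal cover of $\{|w|\ge2\}\subseteq\mathbb C$. We lift the spiral to it, together with the points $A_k,B_k,Y_k$, which lie within $o(1)$ of $z_k$. A point is \emph{below} another if it has the same $\vartheta$ and no larger $r$.

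Let $\Gamma_k$ be the segment with direction $-n_k$ which starts at $Y_k$ in case (I), or at $z_k$ in case (R), and ends at $i(\kappa D_k+1)n_k$. It contains $z_k$ and $z_k^-:=z_k-n_k$, and in case (I) also $A_{k+1}$. Along $\Gamma_k$, the coordinate $r$ decreases and $\vartheta$ increases. At its end it meets the line $\vartheta=t_k+\pi/2$ orthogonally.

Fix a large $k_0$. Let $\Lambda\subseteq X_0$ consist of $\{r\le2\}$ and all points below the following curves, for $k\ge k_0$:
\begin{itemize}
\item the segments $\Gamma_k$;
\item the arcs $\{r=|z_k^-|,\ \vartheta\ge\arg z_k^-\}$;
\item in case (I), the chords $[A_{k-1},A_k]$.
\end{itemize}
This family of curves is locally finite, so $\Lambda$ is closed.

\begin{lemma}\label{lem:avoid}
If $k_0$ is large enough, then $B_j\notin\Lambda$ for all $j\ge k_0$.
\end{lemma}
\begin{proof}
We use Lemma \ref{lem:plane}. For a line along which $\vartheta$ increases, the right side is the side of larger $r$. This takes care of the chords.

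In case (I), $\Gamma_k$ reaches the angle $\arg B_j$ only for $j>k$, and then has radius less than $|A_{k+1}|\le|A_j|<|B_j|$. In case (R), it reaches that angle only for $j\ge k$. It passes strictly below $B_k$ by (iv), and for $j>k$ we have $|B_j|>|A_{j-1}|\ge|z_k|$.

In both cases, it follows that every $B_j$ with $\arg B_j\ge\arg z_k$ has $|B_j|\ge|z_k|-o(1)$. Since $|z_k^-|=|z_k|-\cos\omega+o(1)$, this settles the arcs.
\end{proof}

\begin{lemma}\label{lem:surface}
There is a Hadamard surface $X$ which contains a neighbourhood of $\Lambda$ as an open Riemannian submanifold, and in which
\begin{equation}\label{eq:bend}
\exp_{A_k}(L_ku_k)=\exp_{A_{k+1}}(Y_k-A_{k+1})\qquad(k\ge k_0).
\end{equation}
\end{lemma}
\begin{proof}
Fix $k$, drop it from the notation, and write $A^+:=A_{k+1}$ and $Y':=A+Lu$. The perpendicular bisector of $Y$ and $Y'$ passes through $B$ and is transversal to $u$. Choose a point $V$ on it, strictly to the left of the line from $A$ to $Y'$. By Lemmas \ref{lem:plane} and \ref{lem:avoid}, we can take $V$ so close to $B$ that:
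\begin{itemize}
\item the clockwise rotation about $V$ through some $\psi\in(0,\pi)$ maps $Y'$ to $Y$;
\item $V\notin\Lambda$ and $\arg A<\arg V<\min\{\arg A^+,\arg Y'\}$;
\item $V$ lies strictly to the left of the line from $Y$ to $A^+$.
\end{itemize}
Cut $X_0$ along the half-line $\{r\ge|V|,\ \vartheta=\arg V\}$, which misses $\Lambda$. Glue in a flat sector with apex $V$ and angle $\psi$. We do this for every $k\ge k_0$; the cuts are disjoint and locally finite.

To check \eqref{eq:bend}, let $(\varrho,\chi_0)$ be planar polar coordinates about $V$, with $\chi_0\in(-\pi,\pi)$ measured counterclockwise from the cut. On the new surface, use polar coordinates $(\varrho,\chi)$ about $V$ in which the sector is $\{-\psi\le\chi\le0\}$. Thus $\chi=\chi_0$ on the side of $A^+$, and $\chi=\chi_0-\psi$ on the side of $A$.

Along the planar segment $[A,Y']$, the angle $\chi_0$ increases from a negative value to some $\chi'\in(0,\pi)$. The geodesic from $A$ with velocity $Lu$ is this segment with all angles lowered by $\psi$. It ends at the point with coordinates $(|Y'-V|,\chi'-\psi)$, and these are the planar polar coordinates of $Y$. Along the planar segment $[Y,A^+]$, the angle $\chi_0$ increases from $\chi'-\psi>-\psi$ to a value in $(0,\pi)$. Read with $\chi=\chi_0$, this segment is therefore a geodesic of the new surface from the same point to $A^+$. Its part with $\chi\le0$, if any, runs in the sector.

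Both geodesics avoid $V$. Outside the sector they stay in $\{\arg A\le\vartheta\le\arg A^+\}$, because $\arg Y<\arg A^+$, and so they meet no other cut. This proves \eqref{eq:bend} on the singular surface.

It remains to smooth the points $V$. Near $V$ the metric is $d\varrho^2+\lambda^2\varrho^2d\zeta^2$, with $\zeta\in\R/2\pi\mathbb Z$ and $\lambda=1+\psi/(2\pi)>1$. For a small $\varrho_1>0$, let $J\geq\lambda\varrho$ be a smooth convex function on $[-\varrho_1,\infty)$ which agrees with $\max\{\varrho+\varrho_1,\lambda\varrho\}$ except near its corner. Then $d\varrho^2+J^2d\zeta^2$ is a smooth metric on a disc centred at $\varrho=-\varrho_1$, with curvature $-J''/J\le0$. It replaces only a small disc around $V$. We choose these discs disjoint from each other, from $\Lambda$, and from all the geodesics above.

The resulting surface $X$ is a smooth plane of nonpositive curvature. Collapsing the parts $\{\varrho\le0\}$ to points, and the sectors onto their cuts, defines a proper $1$-Lipschitz map $X\to X_0$. Hence $X$ is complete.
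\end{proof}

\subsection{The function}

The line $\{r=0\}$ is a geodesic of $X$. Let $H(\varphi)$ be the union of its perpendiculars through the points $(0,\vartheta)$ with $\vartheta\ge\varphi$. This is a closed convex half-plane, and $H(\varphi)\cap\Lambda=\{\vartheta\ge\varphi\}\cap\Lambda$. Put $H_k:=H(t_k+\pi/2)$ and $H_k':=H(\arg z_k)$, and define
\[
h^{(k)}:=\gamma_k\big(d(\cdot,H_k)-t_k\big)+\eta_k\big(d(\cdot,H_k')-\arg z_k\big),\qquad h:=\max\Big\{0,\ \sup_{k\ge k_0}h^{(k)}\Big\}.
\]
The $h^{(k)}$ are convex and uniformly Lipschitz. Moving along $\{r=0\}$ shows that they are nonpositive at the point $x^*$ with $(r,\vartheta)=(0,\pi/2)$. So $h$ is convex and Lipschitz, and $\min h=h(x^*)=0$.

\begin{lemma}\label{lem:function}
If $k_0$ is large enough, then $g_j\in\partial h(z_j)$ and $h(z_j)\ge\gamma_jD_j/2$ for all $j\ge k_0$.
\end{lemma}
\begin{proof}
The geodesic $\Gamma_j$ meets $\partial H_j$ orthogonally. So $d(z_j,H_j)=D_j+t_j$, and the gradient of $d(\cdot,H_j)$ at $z_j$ is $n_j$. Also $z_j\in\partial H_j'$, with outer normal $-iz_j/|z_j|$. Hence $g_j\in\partial h^{(j)}(z_j)$ and, by \eqref{eq:eta},
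\[
h^{(j)}(z_j)=\gamma_jD_j-\eta_j\arg z_j\ge\gamma_jD_j/2.
\]
It suffices to show that $h^{(k)}(z_j)\le h^{(j)}(z_j)$ for $k\neq j$. We first prove
\begin{equation}\label{eq:gap}
\gamma_k\big(d(z_j,H_k)-t_k\big)\le\mu_j\gamma_jD_j.
\end{equation}
Put $\delta:=t_k-t_j$ and $\Delta:=t_k+\pi/2-\arg z_j^-$. Thus $\Delta=\pi/2+\delta-\omega+o(1)$ as $j\to\infty$, uniformly in $k$. In each case we use $d(z_j,H_k)\le1+d(z_j^-,H_k)$.

\textbf{Case 1:} $\Delta\le0$. Then $z_j^-\in H_k$, and the left-hand side of \eqref{eq:gap} is negative.

\textbf{Case 2:} $\Delta>0$ and $\delta\le\delta_0$. Then $|\delta|<\pi/2$, and $\Delta$ stays bounded away from $\pi/2$. The planar perpendicular from $z_j^-$ to the line $\vartheta=t_k+\pi/2$ therefore runs in $\{2\le r\le|z_j^-|,\ \vartheta\ge\arg z_j^-\}\subseteq\Lambda$. Its length is $\ip{n_k}{z_j^-}$, so
\[
d(z_j,H_k)-t_k\le D_j(\cos\delta+\kappa\sin\delta)-(t_j-1)(1-\cos\delta)+\sin\delta-\delta.
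\]
As $|\sin\delta-\delta|\le1-\cos\delta$ and $t_j\ge2$, the left-hand side of \eqref{eq:gap} is at most $\gamma_jD_jF(\delta)\le\mu_j\gamma_jD_j$.

\textbf{Case 3:} $\delta>\delta_0$. Go from $z_j^-$ down to $\{r=0\}$, and then along this line. This gives $d(z_j,H_k)-t_k\le1+|z_j^-|=D_j(\sqrt{1+\kappa^2}+o(1))$. Now \eqref{eq:gap} follows from the choice of $\delta_0$ and $F_0$.

The second summand of $h^{(k)}(z_j)$ is nonpositive for $k<j$, since then $z_j\in H_k'$. For $k>j$, a path through $\{r=0\}$ bounds it by $\eta_k|z_j|\le\eta_j|z_j|$. By \eqref{eq:gap} and \eqref{eq:eta},
\[
h^{(k)}(z_j)\le\mu_j\gamma_jD_j+\eta_j|z_j|\le h^{(j)}(z_j).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:orbit}
Assume \textup{(S)}, and either \textup{(I)} or \textup{(R)}. For the surface $X$ and the function $h$ above, there are sequences which satisfy \eqref{RIPPA} with $\beta=1$ for all $k\ge k_0$, and for which
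\[
h(z_k)\gtrsim e^{-(\kappa-1/\kappa)t_k},\qquad d(z_k,x^*)\gtrsim e^{t_k/\kappa}.
\]
\end{proposition}
\begin{proof}
Put $y_k:=\exp_{z_k}g_k$. Then $z_k=\Prox_h(y_k)$ by \eqref{eq:opt} and Lemma \ref{lem:function}.

In case (I), put $x_k:=A_k$. The geodesic $\Gamma_k$ contains $Y_k=y_k$, $z_k$ and $x_{k+1}$, so the relaxation step holds. The chord $[A_{k-1},A_k]$ lies in $\Lambda$ and is thus the geodesic from $x_{k-1}$ to $x_k$. Hence \eqref{eq:bend} is the inertial step.

In case (R), put $x_k:=y_k$. Then \eqref{eq:bend} reads $\exp_{z_k}(-\sigma_kg_k)=x_{k+1}$, which is the relaxation step.

The first estimate follows from Lemma \ref{lem:function}. For the second, $|z_k|\asymp e^{t_k/\kappa}$ is the distance from $z_k$ to the geodesic $\{r=0\}$, which contains $x^*$.
\end{proof}

\subsection{Sharpness for constant parameters}

\begin{theorem}\label{thm:lower}
Let $\beta>0$, and suppose that one of the following holds:
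\begin{enumerate}
\item[(i)] $\alpha\in(0,1)$, $\rho\in(0,2)$ and $\theta_0:=\sqrt{1-\alpha^2}$;
\item[(ii)] $\alpha=0$, $\rho\in(1,2)$ and $\theta_0:=\sqrt{\rho(2-\rho)}$.
\end{enumerate}
Then there are a Hadamard surface, a Lipschitz convex function $h$ on it with a minimizer $x^*$, starting points $x_{-1},x_0$ and a constant $c>0$ such that \eqref{RIPPA} with parameters $\alpha,\rho$ satisfies
\[
h(z_k)-\min h\ge c\,k^{-\theta_0},\qquad d(z_k,x^*)\ge c\,k^{(1-\theta_0)/2}\qquad(k\ge1).
\]
In particular, both bounds of Theorem \ref{thm:upper} are of optimal order whenever $\alpha=0$ or $\rho\le1$.
\end{theorem}
\begin{proof}
Let $\sigma_k:=\sigma$, where $\sigma:=\alpha$ in (i) and $\sigma:=\rho-1$ in (ii). Take $\kappa:=(1+\theta_0)/\sigma>1$ and $\varepsilon(t):=e^{-t/(4\kappa)}$. Then $\kappa+\kappa^{-1}=2/\sigma$ and $\kappa-\kappa^{-1}=2\theta_0/\sigma$, so (S) holds. Here $\cos\phi\asymp1$, and hence $\tau\asymp e^{-2t/\sigma}$. The increments of $e^{2t_k/\sigma}$ are therefore $\asymp1$, so $e^{2t_k/\sigma}\asymp k$. Proposition \ref{prop:orbit} now gives $h(z_k)\gtrsim k^{-\theta_0}$ and $d(z_k,x^*)\gtrsim k^{(1-\theta_0)/2}$. Shift the index by $k_0$.

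The remaining case of the last assertion is $\alpha=0$ and $\rho\le1$, where $\theta=1$. There the order $R^2/k$ is attained, for each fixed $k$, by a suitable multiple of $|x|$ on $\R$.
\end{proof}

\begin{remark}
In case (i), $d(x_k,x_{k-1})\asymp k^{-(1+\theta_0)/2}$. So the usual hypothesis $\sum_k\alpha_kd^2(x_k,x_{k-1})<\infty$ of \cite{AA,DP} holds, and yet the iterates are unbounded.
\end{remark}

\begin{remark}
By Proposition \ref{prop:bounded}, the curvature of these surfaces must be unbounded when (C) holds. However, the first $N$ iterates need only finitely many cuts. The surface obtained from these cuts alone has bounded curvature. After rescaling, which preserves $\beta(h(z_N)-\min h)/R^2$, the curvature lies in $[-1,0]$. Thus the exponent in Theorem \ref{thm:upper} cannot be improved even for such surfaces, as long as $C$ is independent of $R$.
\end{remark}

\subsection{The exact condition for varying parameters}

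\begin{theorem}\label{thm:criterion}
Let $\beta>0$, and let $\{\sigma_k\}_k\subseteq(0,1)$ be nondecreasing. Consider \eqref{RIPPA} with $(\alpha_k,\rho_k)=(\sigma_k,1)$ for all $k$, or with $(\alpha_k,\rho_k)=(0,1+\sigma_k)$ for all $k$. For either choice, the following are equivalent:
\begin{enumerate}
\item[(a)] $h(z_k)\to\min h$ for every Hadamard manifold, every convex $h$ with a minimizer, and all starting points;
\item[(b)] $\sum_{k\ge1}\sqrt{1-\sigma_k}/k=\infty$.
\end{enumerate}
If \textup{(b)} holds, Lemma \ref{lem:hardy} gives a rate. If \textup{(b)} fails, there is a Lipschitz convex function with a minimizer on a Hadamard surface for which $\liminf_kh(z_k)>\min h$, for suitable starting points.
\end{theorem}
\begin{proof}
Lemma \ref{lem:hardy} shows that (b) implies (a). Suppose that (b) fails, so that $\sigma_k\to1$. Put $\theta_k:=\sqrt{1-\sigma_k^2}$ and $m(t):=\theta_{\lceil e^t\rceil}$. The function $m$ is nonincreasing and integrable on $[0,\infty)$. Take $\kappa:=1$, so that $\sigma=1$, and
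\[
\varepsilon(t):=8\int_0^\infty\frac{m(u)}{\cosh((t-u)/4)}\,du.
\]
This function is smooth, positive and integrable, and $|\varepsilon'|\le\varepsilon/4$. Integrating only over $[t-1,t]$ shows that $\varepsilon(t)\ge4m(t)$ for $t\ge1$. For large $k$, \eqref{eq:tau} gives $e^{t_k}\le k$, so that $\theta_k\le m(t_k)\le\varepsilon_k/4$. Then
\[
\sigma_k^{-2}=1+\theta_k^2/\sigma_k^2\le1+2\theta_k^2\le1+\varepsilon_k^2/8,
\]
which is (S). Proposition \ref{prop:orbit} yields an orbit for $k\ge k_0$ with $h(z_k)\gtrsim1$, while $\min h=0$.

As the parameters vary, we cannot shift the index. Instead we extend the orbit backwards, one step at a time. In the inertial case, given $x_k$ and $x_{k+1}$, choose $g\in\partial h(x_{k+1})$ and put
\[
y_k:=\exp_{x_{k+1}}g,\qquad x_{k-1}:=\exp_{x_k}(-\sigma_k^{-1}\exp_{x_k}^{-1}y_k).
\]
In the over-relaxed case, given $x_{k+1}$, let $z_k$ maximize $h-d^2(\cdot,x_{k+1})/(2\sigma_k)$. A maximizer exists because $h$ is Lipschitz. At $z_k$, a smooth function touches $h$ from above, so every subgradient of $h$ there equals its gradient $g:=-\sigma_k^{-1}\exp_{z_k}^{-1}x_{k+1}$. Put $x_k:=\exp_{z_k}g$. In both cases, \eqref{eq:opt} shows that step $k$ of \eqref{RIPPA} holds. After finitely many steps we reach the starting points.
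\end{proof}

\begin{remark}
For $\alpha_k=(k+1)/(k+4)$, the series in (b) converges. So the parameters which give the rate $O(1/k^2)$ in Hilbert spaces need not give convergence of the values on a Hadamard surface. As in \cite{DP}, the two starting points are arbitrary; our inertial examples use this freedom and do not impose $x_{-1}=x_0$.
\end{remark}

\end{document}
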